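# LAWS FORGET, SYMMETRY REPAIRS: THE LIMITS OF AUXILIARY-NOISE EMISSION IN CRYSTALLOGRAPHIC WORLDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A hidden gauge can vanish from the law of the distant future and still defeat every causal sampler. We study irreducible Markov worlds with crystallographic symmetry, finitely many invariant states, bounded steps and positive holding probabilities. All of them forget the gauge in total variation at rate $O(t^{-1/2})$. In every dimension, we classify the groups for which non-anticipating auxiliary noise can always make a latent rollout agree with the actual observation, with probability tending to one. The criterion is a finite rank condition on the point group. For every group that fails it, we construct a reversible world in which suitable gauges make the success probability of all causal emitters arbitrarily small at all horizons. In dimension three, exactly two of the 230 space groups fail. Among the others, two mirrors in the point group guarantee error $O(t^{-\beta})$ for every $\beta<1/2$. With fewer mirrors, no positive exponent holds across worlds.

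## 1 INTRODUCTION

An equivariant latent can transport pose exactly while carrying the wrong frame. Anonymous (2027), cited below as ETCC, proves that in a free class of worlds, equivariant emission from the world's own innovation requires this gauge to be recoverable from the invariant code. Its Appendix G then shows a way around the requirement. In a four-state world whose future law does not depend on the gauge, suitably coupled auxiliary noise reproduces the next observation almost surely. We ask how far this repair extends when the dependence on the gauge only decays with the horizon. Our criterion is agreement of a rollout with the realized observation.

**Three interfaces, three outcomes.** A rollout driven by the *actual innovations* keeps its initial frame error forever. A forecast of the *law* loses that error in every world considered here. A rollout driven by *causal auxiliary noise* lies between the two, and its success depends on the symmetry group.

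The deciding quantity is a rank. Two trajectories that share innovations stay related by one isometry. If its linear part is $R$, their separation performs a random walk in the image of $R-I$. That walk is recurrent in at most two dimensions, so waiting removes part of the error. We show that this mechanism, combined with independent motion, accounts for every group on which repair is always possible.

**Contributions.**

1. We classify the crystallographic groups on which every hidden gauge can be causally repaired in every world (Theorem 3.2). Each remaining group has a reversible counterexample that also defeats non-equivariant emitters with unlimited memory.
2. We give a condition for repair at nearly the rate of forgetting, and a condition that excludes every uniform power law (Theorems 4.1 and 4.2).
3. We determine repairability and the worst-case exponent for all three-dimensional space groups (Corollary 4.3).

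These results limit extensions of ETCC's auxiliary-noise construction. They do not contradict its theorems.

## 2 SETUP: WORLDS, GAUGES, AND CAUSAL NOISE

Let $G$ be a crystallographic group, that is, a discrete cocompact group of isometries $z\mapsto A_gz+b_g$ of $E=\mathbb R^d$, $d\ge1$. By Bieberbach's theorem its translations form a lattice $\Lambda$, and its *point group* $\Pi=\{A_g:g\in G\}$ is finite and preserves $\Lambda$. A subspace is *rational* if it is spanned by lattice vectors.

**Definition 2.1 (World).** A *$G$-world* is a Markov chain $O_t=(q_t,W_t)$ on $\Omega=G\times S$, with $S$ finite and action $g(q,w)=(gq,w)$. Its transition matrix $P$ is irreducible, has finitely supported rows, and satisfies $P(gx,gy)=P(x,y)$ and $P(x,x)>0$.

Put $\Delta_{t+1}=q_t^{-1}q_{t+1}$. Given the past, the innovation $J_{t+1}=(W_{t+1},\Delta_{t+1})$ has a law $K(W_t;\cdot)$.

**Hidden gauge.** Fix $o=(e,w_0)\in\Omega$. A *hidden gauge* is a finitely supported random element $C\in G$, with

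$$O_0=C^{-1}o,\qquad U_t=q_0Cq_0^{-1}q_t,\qquad V_t=W_t.$$

As in ETCC's Theorem 3.2, $C$ can be read from an invariant tag shown only at time zero, which makes the encoder equivariant. Transport $U_{t+1}=U_t\Delta_{t+1}$, the invariant update and the joint innovation kernel are all exact. The initial latent is $(U_0,V_0)=o$ for every value of $C$.

The innovations are independent of $C$, and $q_t=C^{-1}\Delta_1\cdots\Delta_t$. Hence a function of $(U_0,V_0,J_{1:t})$ equals $O_t$ with probability at most $\max_c\mathbb P(C=c)$. Auxiliary noise allows more freedom.

**Definition 2.2 (Causal emitter).** A *causal emitter* consists of random variables $\eta_1,\eta_2,\ldots$ defined jointly with the world, and Borel outputs $\widehat O_t=\mathcal E_t(U_0,V_0,\eta_{1:t})$. Conditionally on $(C,O_{0:t},\eta_{1:t})$, we require that

1. $O_{t+1}$ has law $P(O_t,\cdot)$;
2. $\eta_{t+1}$ is uniform on $[0,1]$.

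The error is $\mathrm{err}_t=\mathbb P(\widehat O_t\ne O_t)$. The emitter *repairs* the gauge if $\mathrm{err}_t\to0$.

The coupling between $O_{t+1}$ and $\eta_{t+1}$ may depend on the whole past, including $C$. This is the freedom used in ETCC's Appendix G.

**Proposition 2.3 (Every world forgets).** *In every $G$-world, for all $x,y\in\Omega$,*

$$\|P^t(x,\cdot)-P^t(y,\cdot)\|_{\rm TV}=O(t^{-1/2}).$$

*The order is exact when $y=\lambda x$ for a nonzero translation $\lambda$.*

Thus the initial latent determines the conditional law of the entire tail $O_{t:\infty}$ up to error $O(t^{-1/2})$.

**Couplings.** A coupling $(X,Y)$ of two copies of the world is *co-adapted* if each copy has transition law $P$ given their joint past. Write $T$ for the first time at which $X_t=Y_t$.

**Lemma 2.4 (Emitters and couplings).**

*(a) Suppose that for each value $c$ of $C$ we are given a co-adapted coupling from $(o,c^{-1}o)$, with meeting time $T_c$. Then an equivariant causal emitter has $\mathrm{err}_t\le\max_c\mathbb P(T_c>t)$.*

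*(b) Let $C$ be uniform on $c_1,\ldots,c_m$. Suppose every co-adapted coupling from $(c_i^{-1}o,c_j^{-1}o)$, $i\ne j$, has $\mathbb P(X_t=Y_t)\le\delta$. Then every causal emitter satisfies*

$$1-\mathrm{err}_t\le\frac1m+\frac{m-1}{2}\,\delta.$$

Both results are proved in Appendix A.

## 3 THE EXACT REPAIR BOUNDARY

**Definition 3.1 (Flag).** A *$k$-flag* of $\Pi$ is a chain

$$0=E_0\subseteq E_1\subseteq\cdots\subseteq E_m\subseteq E_{m+1}=E,\qquad m\ge0,$$

in which all $m+1$ successive quotients have dimension at most $k$, and

$$E_j=E_{j-1}+(R_j-I)E\quad\text{for some }R_j\in\Pi,\qquad 1\le j\le m.$$

The last step needs no group element, because independent motion will handle it.

**Theorem 3.2 (Repair dichotomy).** *Let $G$ be crystallographic.*

*(a) If $\Pi$ has a 2-flag, then in every $G$-world every hidden gauge is repaired by an equivariant causal emitter.*

*(b) If $\Pi$ has no 2-flag, there is a reversible $G$-world with the following property. For every $\varepsilon>0$, some hidden gauge forces*

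$$\mathrm{err}_t\ge1-\varepsilon\qquad\text{for every causal emitter and every }t.$$

*Proof idea.* For (a), remove the separation one quotient at a time, from the top of the flag downward. Each stage waits for a recurrent walk. One pass leaves a separation with bounded mean, whatever its initial size.

For (b), give each invariant state its own time scale. Copies in different invariant states then move almost entirely at different times. Copies in the same state must take the same step or enter different states. A coupling is therefore left, in effect, with independent motion and shared innovations. Without a 2-flag there is a quotient of $E$ on which one Lyapunov function proves escape under both. Appendices B and C give the full arguments. □

Every group in dimension at most two passes the test, while $\mathbb Z^d$ fails for $d\ge3$. Adjoining a half-turn in one coordinate plane to $\mathbb Z^d$ gives a group that passes exactly when $d\le4$. Longer flags also occur. For $R=\mathrm{diag}(i,-1,1)$ acting on $\mathbb Z[i]^3$, take $R_1=R^2$ and $R_2=R$.

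**Causality is the obstruction.** Part (b) fails if condition 1 of Definition 2.2 is removed. Griffeath (1975) couples two copies of a countable chain so that the probability of not having merged by time $t$ equals their total variation distance. Apply this to $o$ and $C^{-1}o$, and let $\eta_1$ generate the whole path from $o$. Then $\eta_1$ is independent of $C$, and the error is $O(t^{-1/2})$ by Proposition 2.3. This noise, however, anticipates the world.

## 4 WHAT MIRRORS BUY

By Proposition 2.3 and Lemma 2.4(b), a gauge uniform on two translations forces error at least of order $t^{-1/2}$ in every world. Rank-one steps attain this exponent.

**Theorem 4.1 (Fast repair).** *If $\Pi$ has a 1-flag, then for every $G$-world and hidden gauge, one equivariant causal emitter has $\mathrm{err}_t=O(t^{-\beta})$ for every $\beta<1/2$.*

**Theorem 4.2 (No uniform exponent).** *Suppose $L\subset E$ is rational and $\Pi$-invariant, $\dim E/L\ge2$, and $\Pi$ preserves orientation on $E/L$. For every $\varepsilon>0$ there are a reversible $G$-world, a two-valued hidden gauge and $\kappa>0$ such that every causal emitter has*

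$$\mathrm{err}_t\ge\kappa(1+t)^{-\varepsilon}\qquad\text{for all }t.$$

**Corollary 4.3 (The space groups).** *In dimension three, the cases in Table 1 are exhaustive and have the stated outcomes. In particular, repair can fail exactly for the triclinic groups $P1$ and $P\bar1$.*

Table 1: Worst-case causal repair in dimension three. Forgetting in law is $O(t^{-1/2})$ in every row.

| Point group | Crystal classes | Always repairable | Rate across worlds |
|---|---|---|---|
| At least two reflections | 13 | yes | $O(t^{-\beta})$ for all $\beta<1/2$; exponent $1/2$ is optimal |
| At most one reflection, $\Pi\not\subseteq\{\pm I\}$ | 17 | yes | no positive exponent |
| $\Pi\subseteq\{\pm I\}$ | 2 | no | error can stay above $1-\varepsilon$ |

*Proof roadmap.* Theorem 4.1 bounds the duration of the coupling used for Theorem 3.2(a). Theorem 4.2 uses the construction behind Theorem 3.2(b) with a Lyapunov function of small positive degree. The corollary is a case check. See Appendices B.3, C.4 and D. □

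## 5 RELATED WORK

**Gauge closure and auxiliary noise.** The latent interface, the disappearing tag and the contrast between fixed and auxiliary noise come from ETCC. Bloem-Reddy and Teh (2020) give equivariant noise representations of exact conditional laws under compact groups. Our question concerns laws that agree only asymptotically and noise that arrives sequentially.

**Constructing couplings.** Proposition 2.3 uses the standard idea of Ornstein (1969). Mirror coupling is developed by Lindvall and Rogers (1986). Alternating synchronous and other phases to control successive coordinates is central to Ben Arous et al. (1995) and Banerjee and Kendall (2018). Our positive proof follows that pattern, using only phases available in every $G$-world.

**Limits of co-adapted coupling.** Co-adapted couplings can be slower than convergence in law (Burdzy and Kendall, 2000; Kumar and Ramesh, 2001). Vershik's nonstandard filtrations give a qualitative separation (see Émery and Schachermayer, 2001). Closest in spirit is Kuwada (2009), who ties *maximal* Markovian couplings of Brownian motion on homogeneous spaces to reflection symmetry. Theorem 3.2 identifies the symmetry needed for *success*, uniformly over a class of dynamics. We know of no earlier classification of this kind.

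**Adaptively chosen steps.** Peres et al. (2012) prove transience of walks that switch among centred step laws whose covariances satisfy $\operatorname{tr}\Sigma>2\lambda_{\max}(\Sigma)$. We borrow their Lyapunov method. The additional ingredients are a world that restricts all couplings to a prescribed covariance family, and an arithmetic analysis of that family, including a case of equality.

## 6 LIMITATIONS AND CONCLUSION

The results concern discrete crystallographic symmetry and finite invariant state. The lower bounds are worst-case and use widely separated jump rates. Theorem 4.2 does not exclude a power law whose exponent depends on the world. For $d\ge4$ we classify repairability, but not all exponents. Repair is a representation property: the noise coupling uses the gauge, so it is not a calibration procedure.

Within this class, the limit of auxiliary-noise repair is exact. Forgetting in law always occurs, and it can always be realized causally precisely when the point group has a 2-flag.

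## A FORGETTING AND THE COUPLING REDUCTION

Put $\Phi(q,w)=b_q$. Its steps are bounded, since there are finitely many transitions modulo $G$. Modulo $\Lambda$, the world is a finite irreducible aperiodic chain on $\Pi\times S$. Hitting times for one or two independent copies of that chain therefore have uniform exponential tails. Holding lets us pad paths, so two independent copies of the world form an irreducible chain on $\Omega^2$. The symbol $\lesssim$ hides constants that do not depend on time or on the starting states.

### A.1 Proof of Proposition 2.3

Fix a nonzero translation $\lambda$. Since $\Lambda$ is abelian and has finitely many orbits, there are $n$ and $\delta\in(0,1/2)$ with $P^n(x,x),P^n(x,\lambda x)\ge\delta$ for all $x$. Write

$$P^n=2\delta D+(1-2\delta)P',$$

where $D$ applies $\lambda$ with probability $1/2$ and otherwise does nothing. The kernel $P'$ is $\Lambda$-equivariant, so it commutes with $D$. Thus $P^{nk}$ is a mixture of the kernels $(P')^{k-i}D^i$, with $i\sim\mathrm{Bin}(k,2\delta)$.

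Replacing $x$ by $\lambda x$ shifts a $\mathrm{Bin}(i,1/2)$ exponent of $\lambda$ by one. This costs $O((1+i)^{-1/2})$ in total variation, which averages to $O(k^{-1/2})$. Total variation is nonincreasing in time. The triangle inequality along a lattice basis now gives

$$\|P^t(x,\cdot)-P^t(\lambda x,\cdot)\|_{\rm TV}\lesssim|b_\lambda|\,t^{-1/2}\qquad(x\in\Omega,\ \lambda\in\Lambda).$$

For general $x,y$, run independent copies until the time $\sigma$ at which they first share a $\Lambda$-orbit. They then differ by a translation of length $O(1+\sigma)$. Their distance at time $t$ is at most $\mathbb P(\sigma>t/2)+O(t^{-1/2})\,\mathbb E(1+\sigma)=O(t^{-1/2})$.

For the lower bound, the increments of $\Phi(X_t)$ have exponentially decaying covariances, because the finite quotient chain mixes exponentially. So $\Phi(X_t)$ has variance $O(t)$. By Chebyshev's inequality, the laws from $x$ and $\lambda^kx$ are at distance at least $1/2$ for some $k=O(\sqrt t)$. By equivariance, this distance is at most $k\|P^t(x,\cdot)-P^t(\lambda x,\cdot)\|_{\rm TV}$. □

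### A.2 Proof of Lemma 2.4

(a) For each $w$, partition $[0,1]$ into intervals of lengths $K(w;j)$. Start at $\widehat O_0=(U_0,V_0)$ and, at each step, apply the innovation whose interval contains $\eta_{t+1}$. These output maps are equivariant.

Given $C=c$, generate $(\widehat O,O)$ by the supplied coupling, keeping the copies equal after they meet. Using fresh randomness, draw $\eta_{t+1}$ uniformly from the interval of the innovation taken by $\widehat O$. Co-adaptation gives both conditions of Definition 2.2.

(b) Let $\nu_t^i$ be the conditional law of $O_{t+1}$ given $C=c_i$, $O_{0:t}$ and $\eta_{1:t+1}$. Draw one i.i.d. uniform sequence $\eta$. From it, generate processes $X^1,\ldots,X^m$ by the kernels $\nu_t^i$, using conditionally independent draws.

By condition 2, $(\eta,X^i)$ has the law of $(\eta,O)$ given $C=c_i$. Given the joint past of all the processes, $\eta_{t+1}$ is uniform. Averaging $\nu_t^i$ over it gives $P(X_t^i,\cdot)$ by condition 1. Every pair $(X^i,X^j)$ is therefore co-adapted.

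The output $\widehat O_t$ is the same function of $\eta$ for every $i$. The events $\{X_t^i=\widehat O_t\}$ have pairwise intersections of probability at most $\delta$. Bonferroni's inequality gives $m(1-\mathrm{err}_t)\le1+\binom m2\delta$. □

## B PROOFS OF THE POSITIVE RESULTS

### B.1 Two ways to move the separation

Write $M_t=\Phi(Y_t)-\Phi(X_t)$. For $R\in\Pi$, let $D_R$ be the set of pairs $(x,y)$ with $x\in\Lambda o$ and $y=(q,w_0)$, $A_q=R$.

**Lemma B.1.** *Consider (i) independent copies started in $D_I$ and observed at visits to $D_I$, or (ii) copies with equal innovations started in $D_R$ and observed at visits to $D_R$. The pairs (elapsed time, change in $M$) between observations are i.i.d., with exponential tails and a law independent of the starting pair. The changes form a centred irreducible random walk, on $\Lambda$ in case (i) and on $(R-I)\Lambda$ in case (ii).*

*Proof.* In (i), translate each copy separately by $\Lambda$ and use the strong Markov property. Exchanging the copies shows that the change is symmetric. Irreducibility follows from that of the pair chain.

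In (ii), $Y_t=gX_t$ for a fixed $g$ with $A_g=R$, so

$$M_t=(R-I)\Phi(X_t)+b_g. \tag{1}$$

The observation times are the visits of $X$ to $\Lambda o$. At these times $\Phi(X)$ is an irreducible random walk on $\Lambda$ with exponential tails. Let $v$ be its mean step and $\bar\tau$ the mean elapsed time. From every starting state, $\Phi(X_t)/t\to v/\bar\tau$ almost surely. Applying this also to the copy $gX$ gives $Rv=v$. Hence the changes in (1) are centred. □

We use two classical facts about centred irreducible lattice walks of finite variance. In rank at most two, the walk visits every point almost surely. In rank one, the time to reach a fixed point has tail $O(n^{-1/2})$ (Spitzer, 1976, §§8 and 32).

### B.2 Proof of Theorem 3.2(a)

Fix a 2-flag, and let $\pi_j$ be the orthogonal projection onto $E_j\cap E_{j-1}^\perp$. Every $E_j$ is rational. Hence $\pi_{m+1}\Lambda$ and the groups $\pi_j(R_j-I)\Lambda$, $j\le m$, are full lattices in the respective ranges. Let $\rho$ exceed all their covering radii.

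To *connect to $R$* means to run the copies independently until they lie in $D_R$. A *pass* has the following stages.

1. Connect to $I$. Run independently until an observation time with $|\pi_{m+1}M|\le\rho$.
2. For $j=m,\ldots,1$, connect to $R_j$. Then use equal innovations until an observation time with $|\pi_jM|\le\rho$.

Every stage ends almost surely, by Lemma B.1 and recurrence.

By (1), equal innovations in stage $j$ move $M$ only within $E_j$. They leave $\pi_iM$ unchanged for $i>j$. Once a component has been reduced, only connections can alter it. If $\Theta$ is the total connection time of the pass, then at its end $|M|\lesssim1+\Theta$. Consequently

$$\mathbb E|M_{\rm end}|\le a \tag{2}$$

for a constant $a$ independent of the starting pair.

With probability at least $1/2$, the pass ends with $|M|\le2a$. By discreteness of $G$, there are finitely many such pairs modulo the diagonal action. Thus there are $n_0$ and $\delta>0$ such that, from each of them, independent copies agree after $n_0$ steps with probability at least $2\delta$.

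A *round* is a pass followed by $n_0$ independent steps. Whatever the past, a round ends with $X=Y$ with probability at least $\delta$. Repeating rounds gives a co-adapted coupling with $T<\infty$ almost surely. Apply Lemma 2.4(a). □

### B.3 Proof of Theorem 4.1

Use the same coupling with a 1-flag, and fix $0<\beta<1/2$. Consider one phase of a round, with initial separation $M$, final separation $M'$ and duration $\tau$. We claim

$$\mathbb E\big[\tau^\beta+(1+|M'|)^{2\beta}\big]\lesssim(1+|M|)^{2\beta}. \tag{3}$$

This is immediate for connections and for the last $n_0$ steps.

In any other phase, let $N$ count the observation intervals. The projected walk has rank at most one, and its target is $O(1+|M|)$ lattice units away. So $N$ is bounded by a sum of $O(1+|M|)$ passage times to a neighbouring point, each with tail $O(n^{-1/2})$. For integers $s\ge1$ it follows that

$$\mathbb E[N\wedge s]\lesssim(1+|M|)\sqrt s.$$

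By Wald's two identities, both the elapsed time and the squared change in $M$ after $N\wedge s$ intervals have mean $\lesssim\mathbb E[N\wedge s]$. Also $\mathbb P(N>s)\le\mathbb E[N\wedge s]/s$. Markov's inequality gives

$$\mathbb P(\tau>s)+\mathbb P(|M'-M|^2>s)\lesssim(1+|M|)\,s^{-1/2}.$$

Integrating these tails, truncated at one, proves (3).

A round has a bounded number of phases, and $s\mapsto s^\beta$ is subadditive. Iterating (3), its duration has $\beta$-moment $\lesssim(1+|M|)^{2\beta}\le1+|M|$. By (2), the separation at the end of a round has uniformly bounded conditional mean. Round $n-1$ is played with probability at most $(1-\delta)^{n-2}$. Therefore

$$\mathbb ET^\beta\lesssim1+|M_0|+\sum_{n\ge2}(1-\delta)^{n-2}<\infty.$$

Markov's inequality and Lemma 2.4(a) finish the proof. □

## C PROOFS OF THE LOWER BOUNDS

### C.1 The obstructing quotient

**Lemma C.1.** *If $\Pi$ has no 2-flag, there is a rational $\Pi$-invariant subspace $L$ with $\dim E/L\ge3$ such that, on $E/L$, each $R\in\Pi$ is either the identity or has $\operatorname{rank}(R-I)\ge3$.*

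*Proof.* Call a subspace *reachable* if it is built from $0$ by successively adding spaces $(R-I)E$, each addition raising the dimension by at most two. Concatenating two such sequences shows that sums of reachable spaces are reachable. Conjugating a sequence shows that $\Pi$ permutes the reachable spaces. So there is a largest reachable space $L$, and it is rational and invariant.

If $\dim E/L\le2$, there would be a 2-flag. If $R-I$ had rank one or two on $E/L$, then $L+(R-I)E$ would be a larger reachable space. □

For any proper rational invariant $L$, the group $G$ acts isometrically on $\bar E=E/L$. The linear parts form a finite group $\bar\Pi$, which preserves the lattice obtained by projecting $\Lambda$. In the rest of this appendix, $A_g$ and $b_g$ refer to this action.

### C.2 Barriers

Let $\mathcal S$ consist of $I$ and the matrices $\Sigma_R=(R-I)(R-I)^\top$ for $R\in\bar\Pi\setminus\{I\}$. A *barrier of degree $p\ne0$* is a smooth function $f$ on $\bar E\setminus\{0\}$, positively homogeneous of degree $p$, such that everywhere

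$$pf<0,\qquad\operatorname{tr}(\Sigma\nabla^2f)<0\quad\text{for all }\Sigma\in\mathcal S.$$

**Lemma C.2.** *(i) The quotient in Lemma C.1 has a barrier of negative degree. (ii) If $\dim\bar E\ge2$ and $\bar\Pi$ preserves orientation, then $-|z|^p$ is a barrier for every $p\in(0,1)$.*

*Proof.* The eigenvalues of $\Sigma_R$ are $|1-\omega|^2$, where $\omega$ runs over the eigenvalues of $R$. Unless $-1$ is a simple eigenvalue of $R$, the largest eigenvalue of $\Sigma_R$ is repeated. In that case

$$\operatorname{tr}\Sigma\ge2\lambda_{\max}(\Sigma) \tag{4}$$

holds for $\Sigma=\Sigma_R$, strictly if the rank is at least three. The same is true for $\Sigma=I$ when $\dim\bar E\ge2$.

In (ii), $-1$ has even multiplicity, so (4) holds throughout $\mathcal S$. At a unit vector $\theta$,

$$\operatorname{tr}(\Sigma\nabla^2|z|^p)=p\big(\operatorname{tr}\Sigma-(2-p)\theta^\top\Sigma\theta\big)\ge p^2\lambda_{\max}(\Sigma)>0.$$

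For (i), it remains to examine an $R$ for which $-1$ is simple, so that $\lambda_{\max}(\Sigma_R)=4$. The characteristic polynomial of $R$ has integer coefficients. Its nonreal eigenvalues therefore split into complete sets of primitive $n$th roots of unity, $n\ge3$. In terms of the Euler and Möbius functions, each set contributes $2\varphi(n)-2\mu(n)$ to $\operatorname{tr}\Sigma_R$. This is $2$ for $n=6$, is $4$ for $n=4$, and is at least $6$ otherwise.

There is at least one set, since $\operatorname{rank}(R-I)\ge3$. A single set with $n\in\{4,6\}$ would give $\operatorname{rank}(R^2-I)=2$, which is excluded. Hence (4) holds again. Equality requires exactly two sets with $n=6$, and the nonzero spectrum of $\Sigma_R$ is then $(4,1,1,1,1)$.

On the unit sphere we obtain

$$\operatorname{tr}(\Sigma\nabla^2\log|z|)\big|_{z=\theta}=\operatorname{tr}\Sigma-2\theta^\top\Sigma\theta\ge0,$$

with equality at only finitely many pairs $(\Sigma,\theta)$. Choose a smooth function $h$, homogeneous of degree zero, that equals $1-\langle z,\theta\rangle^2/|z|^2$ near each such $\theta$. Its Hessian at $\theta$ is $2(I-\theta\theta^\top)$, so $\operatorname{tr}(\Sigma\nabla^2h)=8$ at each equality pair.

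By compactness, $\phi=\log|z|+\epsilon h$ has $\operatorname{tr}(\Sigma\nabla^2\phi)>0$ on the sphere for all $\Sigma\in\mathcal S$, once $\epsilon>0$ is small. The function $f=e^{-\alpha\phi}$ is homogeneous of degree $-\alpha$, and for small $\alpha>0$,

$$\operatorname{tr}(\Sigma\nabla^2f)=\alpha f\big(\alpha\,\nabla\phi^\top\Sigma\nabla\phi-\operatorname{tr}(\Sigma\nabla^2\phi)\big)<0.\qquad\square$$

### C.3 A world that enforces the barrier

**Proposition C.3.** *Suppose $\bar E$ has a barrier $f$ of degree $p$. There are a reversible $G$-world and constants $\rho_1,\kappa>0$ with the following property. If $\lambda,\lambda'\in\Lambda$ have images in $\bar E$ at distance $\rho\ge\rho_1$, every co-adapted coupling from $(\lambda o,\lambda'o)$ satisfies*

$$\mathbb P(T<\infty)\le\kappa^{-1}\rho^p\quad\text{if }p<0,\qquad\mathbb P(T>t)\ge\kappa(1+t)^{-p}\quad\text{if }p>0.$$

*Proof.* For unit $\theta$, put $Q_\theta(z)=\frac12z^\top\nabla^2f(\theta)z$.

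**Step 1: choose nearly isotropic steps.** Form a list $g_1,\ldots,g_\ell$ consisting of $g_1=e$, a finite generating set of $G$, and $\dim\bar E$ translations. Choose the translations so that their images lie within bounded distance of $N$ times the vectors of an orthonormal basis. Let $s$ be a uniform entry of the list, inverted with probability $1/2$.

Place the origin of $\bar E$ at a minimizer of the nonnegative quadratic $z\mapsto\mathbb E|s\cdot z-z|^2$. Translations contribute constants, so this choice does not depend on $N$. The first-order condition is $\mathbb E(A_s-I)^\top b_s=0$. Since $A_s^\top b_s=-b_{s^{-1}}$ and $s$ has a symmetric law, it says that $\mathbb Eb_s=0$. Moreover,

$$\mathbb E\,b_sb_s^\top=\frac{N^2}{\ell}\big(I+O(1/N)\big).$$

For distinct $A,A'\in\bar\Pi$ we have $(A'-A)(A'-A)^\top=\Sigma_{A'A^{-1}}$. Fix $N$ large. The barrier inequalities and compactness give $\gamma>0$ such that

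$$\mathbb EQ_\theta(Ab_s)\le-3\gamma,\qquad\mathbb EQ_\theta\big((A'-A)b_s\big)\le-3\gamma \tag{5}$$

for all unit $\theta$, all $A\in\bar\Pi$ and all $A'\ne A$. Let $b_*=2\max|b_s|$. Let $B$ bound $|Q_\theta(z)|$ for $|z|\le b_*$, and put $\Gamma=2B+\gamma$.

**Step 2: separate the time scales.** Choose an integer $n=2k\ell+1$ and $\epsilon\in(0,1)$ with

$$\Gamma/(n-1)\le\gamma,\qquad\epsilon(2B+\Gamma)\le\gamma.$$

Let $S=\mathbb Z/n\mathbb Z$. Let $\sigma(1),\ldots,\sigma(k\ell)$ run through the list $k$ times, and set $\sigma(0)=e$ and $\sigma(-j)=\sigma(j)^{-1}$. For $w=0,\ldots,n-1$, put $r_w=\epsilon^w/2$.

At $(q,w)$, choose the label $j=0$ with probability $1-r_w$, and otherwise choose $j$ uniformly from $S\setminus\{0\}$. Move to

$$(q\sigma(j),\,w+j).$$

The steps are closed under inversion and generate $G\times S$, because they include $(e,1)$ and every $(g_i,i)$. This defines a $G$-world, reversible with respect to the weights $1/r_w$. Given $j\ne0$, the element $\sigma(j)$ has the law of $s$. In particular, $\Phi(q,w)=b_q\in\bar E$ evolves as a martingale.

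**Step 3: bound every one-step coupling.** Let the copies be at $(q,w)$ and $(q',w')$, with linear parts $A,A'$ and arbitrarily coupled labels $j,j'$. The separation $M=b_{q'}-b_q$ changes by

$$\zeta=A'b_{\sigma(j')}-Ab_{\sigma(j)},\qquad\mathbb E\zeta=0,\quad|\zeta|\le b_*.$$

Put $\psi=\Gamma\,\mathbf 1\{w\ne w'\}$, write $\Delta\psi$ for its change, and set $H=Q_\theta(\zeta)-\Delta\psi$. We claim that, for every unit $\theta$,

$$\mathbb EH\le-\tfrac\gamma2\,\mathbb P(\zeta\ne0). \tag{6}$$

Suppose $w\ne w'$. Since $Q_\theta$ is even, we may exchange the copies and assume $r_{w'}\le\epsilon r_w$. Replacing $j'$ by zero turns $H$ into

$$H_0=Q_\theta(Ab_{\sigma(j)})+\Gamma\,\mathbf 1\{w+j=w'\}.$$

By (5), $\mathbb EH_0\le r_w(-3\gamma+\Gamma/(n-1))\le-2\gamma r_w$. Also $|H-H_0|\le(2B+\Gamma)\mathbf 1\{j'\ne0\}$, whose mean is at most $\gamma r_w$. Thus $\mathbb EH\le-\gamma r_w$. Since $\mathbb P(\zeta\ne0)\le2r_w$, inequality (6) follows.

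Suppose $w=w'$. Then $\Delta\psi=\Gamma\,\mathbf 1\{j\ne j'\}$, so pointwise

$$H\le Q_\theta\big((A'-A)b_{\sigma(j)}\big)-\gamma\,\mathbf 1\{j\ne j'\}.$$

By (5), $\mathbb EH\le-3\gamma r_w\mathbf 1\{A\ne A'\}-\gamma\,\mathbb P(j\ne j')$. The event $\zeta\ne0$ requires either $j\ne j'$, or both $j\ne0$ and $A\ne A'$. This proves (6) in the second case.

**Step 4: build the supermartingale.** Set

$$Z=f(M)-\psi|M|^{p-2}.$$

With $\theta=M/|M|$, homogeneity and Taylor's formula give, for large $|M|$,

$$\Delta Z=\nabla f(M)\cdot\zeta+|M|^{p-2}H+O(|M|^{p-3})\,\mathbf 1\{\zeta\ne0\}.$$

The linear term has mean zero. By (6), there is $\rho_0$ such that $\mathbb E\Delta Z\le0$ whenever $|M|\ge\rho_0$, under every one-step coupling. Enlarge $\rho_0$ so that $\rho_0\ge2b_*$ and $Z/f(M)\in[1/2,2]$ whenever $|M|\ge\rho_0/2$.

Start from $|M_0|=\rho\ge\rho_0$, and let $\tau$ be the first time at which $|M|<\rho_0$. Then $\tau\le T$ and $|M_{t\wedge\tau}|\ge\rho_0/2$. Under every co-adapted coupling, $Z_{t\wedge\tau}$ is a supermartingale. Its absolute value is comparable to $|M_{t\wedge\tau}|^p$.

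If $p<0$, it is positive, and it is bounded away from zero at time $\tau$. Hence $\mathbb P(\tau<\infty)\lesssim\rho^p$.

If $p>0$, it is negative, and

$$\rho^p\lesssim-Z_0\le\mathbb E[-Z_{t\wedge\tau}]\lesssim\rho_0^p+(\rho+b_*t)^p\,\mathbb P(\tau>t).$$

For large $\rho$ the term $\rho_0^p$ can be absorbed on the left. Since $\rho\ge b_*$, this gives $\mathbb P(\tau>t)\gtrsim(1+t)^{-p}$. □

### C.4 Proofs of Theorems 3.2(b) and 4.2

For Theorem 3.2(b), Lemmas C.1 and C.2(i) supply a barrier with $p<0$. Take the world of Proposition C.3. Given $\varepsilon$, choose $m\ge\max(2,2/\varepsilon)$. Let $C$ be uniform on $m$ translations whose images in $\bar E$ are so far apart that all pairwise meeting probabilities are at most $\varepsilon/m$. Lemma 2.4(b) gives $1-\mathrm{err}_t\le\varepsilon$ for every $t$.

For Theorem 4.2, we may assume $\varepsilon<1$. Apply Lemma C.2(ii) and Proposition C.3 with $p=\varepsilon$. Let $C$ be uniform on two translations whose images are at distance at least $\rho_1$. Lemma 2.4(b) with $m=2$ gives $\mathrm{err}_t\ge\frac\kappa2(1+t)^{-\varepsilon}$. □

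## D THE THREE-DIMENSIONAL CLASSIFICATION

*Proof of Corollary 4.3.* If $\Pi\subseteq\{\pm I\}$, each $R-I$ has rank zero or three, so there is no 2-flag. Otherwise take $R\ne\pm I$ in $\Pi$. Either $R$ is a reflection, or one of $R,R^2$ is a nontrivial rotation. For that element $R'$, the chain $0\subset(R'-I)E\subset E$ is a 2-flag. Theorem 3.2 now decides repairability.

Two distinct reflections have independent normals, which give a 1-flag. Theorem 4.1 applies, and the exponent is optimal by the remark opening Section 4.

It remains to find a subspace $L$ for Theorem 4.2 when $\Pi\not\subseteq\{\pm I\}$ has at most one reflection.

- If $\Pi\subseteq SO(3)$, take $L=0$.
- If $\Pi$ has exactly one reflection $R_0$, then $R_0$ is central, so $L=(R_0-I)E$ is rational and invariant. If some $R$ reversed orientation on $E/L$, one of $R,R_0R$ would be a second reflection.
- If $\Pi$ has an orientation-reversing element but no reflection, the list of crystal classes (Hahn, 2002) leaves only $\bar3$ and $\bar4$. Each is generated by one rotoreflection $R$. Take its axis $L=\ker(R+I)$, modulo which $R$ is a plane rotation.

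The same list gives the class counts in Table 1, and identifies $P1$ and $P\bar1$ as the only space groups with $\Pi\subseteq\{\pm I\}$. □
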